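# The Price of Adaptivity for Scheduled Variance-Reduced Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Geom-SARAH algorithm of Horváth, Lei, Richtárik and Jordan has two versions. One is optimal for general nonconvex objectives, the other is nearly optimal under the Polyak–Łojasiewicz (PL) condition, and neither is optimal for both. Its authors conjectured that a gap to the tuned rates cannot be avoided. We prove this for *scheduled methods*, which fix their step sizes, up to a constant factor, and their output rule before seeing data. The gradient estimator may be any combination of control variates, with data-dependent coefficients and batch sizes. For $p\in[2,3]$, such a method can have complexity $\epsilon^{-p-o(1)}$ on PL objectives and $\epsilon^{-q-o(1)}$ on nonconvex objectives if and only if
$$\frac1p+\frac2q\le1 .$$
The two versions of Geom-SARAH correspond to the endpoints of this frontier. The obstruction is noise-driven motion along the set of minimizers. For PL objectives with a unique minimizer, one additional control variate removes it.

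## 1 Introduction

Consider the online problem
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E f_\xi(x),\tag{1}$$
where the smooth, possibly nonconvex functions $f_\xi$ are observed through independent samples. Finding a point with $\mathbb E\|\nabla f\|^2\le\epsilon^2$ costs $\Theta(\epsilon^{-3})$ gradient queries [2, 9]. Under the PL condition, $\tilde O(\epsilon^{-2})$ queries suffice [11, 21]. These rates come from different parameter settings. We ask how close one setting can come to both.

### 1.1 The common form of variance reduction

SCSG [15], SARAH [18], SpiderBoost [19], SNVRG [21], STORM [7] and PAGE [16] all iterate
$$x_{t+1}=x_t-\eta_tv_t,\tag{2}$$
where $v_t$ is a stochastic gradient corrected by control variates. In most analyses the step sizes follow a schedule, and the output is an iterate whose index is drawn independently of the data. The methods differ mainly in how they build $v_t$. One might therefore hope to obtain adaptivity from a better estimator.

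### 1.2 The dilemma of two schedules

Horváth, Lei, Richtárik and Jordan [11] gave two methods of this form that need only the smoothness constant. Up to logarithms, Q-Geom-SARAH costs $\epsilon^{-3}$ in both regimes. E-Geom-SARAH lowers the PL cost almost to $\epsilon^{-2}$, but its nonconvex bound is $\epsilon^{-4}$, the same as for plain SGD. In Section 4.3 of [11], they conjecture that a gap between adaptive and tuned rates is inevitable.

**Table 1.** Online complexity, with all problem constants fixed and factors $\epsilon^{-o(1)}$ omitted.

| Method | Nonconvex | PL | PL, unique minimizer |
|---|---|---|---|
| Separately tuned [9, 21] | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Q-Geom-SARAH [11] | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| E-Geom-SARAH [11], $\delta\in(0,1]$ | $\epsilon^{-4}$ | $\epsilon^{-2(1+\delta)}$ | $\epsilon^{-2(1+\delta)}$ |
| **Exact frontier** (Corollary 6) | $\epsilon^{-2p/(p-1)}$ | $\epsilon^{-p}$ | |
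| **Anchored method** (Theorem 8) | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ |

### 1.3 The search for lower bounds

Lower bounds for nonconvex [2] and PL objectives [17, 20] treat one class at a time, so they do not show that two optimal rates are incompatible. Limits on adaptation are known in convex optimization. Oblivious methods cannot attain accelerated linear rates without knowing the strong convexity constant [1, 3], and unknown parameters have an information-theoretic price in nonsmooth stochastic problems [6].

The closest nonconvex result is by Drori and Shamir [8, Theorem 1]. They show that a deterministic, continuous output rule can be made to land on the steep part of a sigmoid. Random output indices escape their argument. We also use a sigmoid-shaped trap, and we borrow their device of giving each sample its own coordinates. Noise that is switched on by the progress of the iterate appears in [2]. Motion along manifolds of minimizers is familiar from work on implicit regularization [4].

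Outside the scheduled setting, one can run several methods and select an output using fresh gradient samples. This goes back to Ghadimi and Lan [10], and Jiang et al. [12] recently used it to adapt across oracle conditions. It also closes the present gap (Remark 1), so the conjecture needs some restriction on the algorithm. To our knowledge, the trade-off in Table 1 had not been shown to be necessary even for the SARAH estimator.

### 1.4 Contributions

- We determine the exact frontier of exponents for scheduled methods (Theorem 4 and Corollary 6). The hard PL objective is convex. All hard instances have individually smooth components and bounded noise.
- We show that scheduled methods cannot adapt to the initial gap $\Delta$ either. The term $\Delta^{3/2}\epsilon^{-3}$ in the bound for Q-Geom-SARAH is necessary, although tuning gives $\Delta\epsilon^{-3}$ (Corollary 7).
- We give a scheduled method that attains both optimal rates when the PL objective has a unique minimizer (Theorem 8). Thus adaptation to strong convexity costs nothing in the exponents, while adaptation to the PL condition has a polynomial price.

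## 2 Preliminaries

### 2.1 Notation and error criteria

Norms of variables are Euclidean, norms of Hessians are operator norms, and $\log$ is the natural logarithm. We normalize $L=\sigma=1$.

**Assumption 1.** The function $f$ attains its minimum $f^\star$, $\mathbb E\nabla f_\xi=\nabla f$, and for all $x,x'$,
$$\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2\le\|x-x'\|^2,\qquad \mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le1 .$$

An *instance* is such a problem, in any finite dimension, together with a starting point $x_0$. Write $\Delta_f=f(x_0)-f^\star$. For $\mu\in(0,1]$, the instance is $\mu$-PL if $\|\nabla f\|^2\ge2\mu(f-f^\star)$ everywhere. For a method $\mathcal M$ with output $\hat x$, let
$$\mathrm{Err}_g(\mathcal M,\Delta)=\sup_{\Delta_f\le\Delta}\mathbb E\|\nabla f(\hat x)\|^2,\qquad \mathrm{Err}_f(\mathcal M,\mu)=\sup_{\mu\text{-PL},\ \Delta_f\le1}\mathbb E f(\hat x)-f^\star .$$

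### 2.2 Scheduled methods

**Definition 1.** A *scheduled method with budget $N$ and slack $K\ge1$* first draws a schedule, independently of the objective and the samples. The schedule consists of a horizon $T$, numbers $\bar\eta_0,\dots,\bar\eta_{T-1}\in[N^{-2},1]$, and weights $\omega_0,\dots,\omega_T\ge0$ summing to one. Iteration $t<T$ has three parts.

1. The method draws fresh samples and evaluates each at one or more of $x_0,\dots,x_t$. Each evaluation costs one query and reveals $f_\xi$ and $\nabla f_\xi$ at that point. We call the gradient an *answer*. At least one answer $g_t$ is taken at $x_t$. These samples are not evaluated in later iterations.
2. Let $\mathcal C_t$ be the span of all differences $\nabla f_\xi(x_r)-\nabla f_{\xi'}(x_r)$ between two answers obtained so far at the same iterate. The method chooses any $v_t\in g_t+\mathcal C_t$.
3. It chooses $\eta_t\in[\bar\eta_t/K,\bar\eta_t]$ with $\eta_t\ge N^{-2}$, and applies (2).

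These choices may depend measurably on all observations and on internal randomness. The output is $\hat x=\sum_t\omega_tx_t$. The expected number of queries is at most $N$ on every instance.

Let $\bar g$ denote the average gradient of a fresh batch. For every $r<t$ and every scalar $a$,
$$v_t=\bar g(x_t)+a\big(v_r-\bar g(x_r)\big)$$
is an allowed estimator. This covers minibatch SGD and the estimators of Section 1.1, with any depth of nesting. Geometric epoch lengths, tail randomization and iterate averaging can all be included in the schedule. In particular, both online versions of Geom-SARAH are scheduled methods with slack one.

**Definition 2.** A family $(\mathcal M_N)$ with budgets $N$ *achieves* $(p,q)$ if
$$\mathrm{Err}_f(\mathcal M_N,\mu)\le N^{-2/p+o(1)}\ \text{ for every fixed }\mu,\qquad \mathrm{Err}_g(\mathcal M_N,1)\le N^{-2/q+o(1)} .$$

We call $\eta_r$ the *length* of step $r$, and $\tau_t=\sum_{r<t}\eta_r$ the *time* of iterate $t$.

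## 3 Construction

The idea is as follows. Averaging $B$ samples leaves a gradient error of order $B^{-1/2}$. In flat directions, this error moves the iterate a unit distance in time $\sqrt B$. We arrange for the noise to change over that distance, so that $B$ new samples are needed. A method can then be accurate for a total time of only about $N/\sqrt B$. If its output is accurate, these rare moments reveal when it may be about to stop, and a nonconvex objective can open a trap at one of them.

Fix a large integer $N$, numbers $B,K,\Delta\in[1,N]$, and $\mu\in(0,1/16]$. Put
$$Q=8N,\qquad n=8Q^2,\qquad J=\lfloor\log_2Q\rfloor+1,\qquad m=2^J>Q .$$
The variable is $x=(y,z,w,u,h)$, with $y,z\in\mathbb R^{n\times m}$ and $w,u,h\in\mathbb R$. The block $y$ is flat, $z$ records the estimation error, $w$ remembers whether $z$ was recently large, $u$ is a clock, and $h$ carries the trap.

Let $\chi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$, with $0\le\chi'\le2$ and $\chi'(1/2)\ge1$.

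**Gates.** Let $\rho_k(y)$ be the norm of columns $k,\dots,m$ of $y$, and set $\rho_0=+\infty$. For each dyadic interval $I=(\alpha,\alpha']\subseteq(0,m]$ of length at least one, put $k(I)=\lceil(\alpha+\alpha')/2\rceil$ and
$$A_I=\chi(\rho_\alpha-3)\,\chi(3-\rho_{\alpha'})\,\chi(\rho_{k(I)-1}-1)\,\chi(5-\rho_{k(I)}),\qquad A_k=\sum_{I:\,k(I)=k}A_I .$$
This is a smoothed binary search for the place where $\rho_k$ crosses $3$. It resembles the tree-based selection of interior points in differential privacy [5].

**Lemma 1.** For every $y$:

- (a) At most $J+1$ of the $A_I(y)$, and hence of the $A_k(y)$, are nonzero.
- (b) If $A_k(y)>0$, then $\rho_k(y)<5$ and $\rho_{k-1}(y)>1$.
- (c) If column $m$ of $y$ is zero, then $A_k(y)\ge1$ for some $k$.
- (d) Each $A_I$ is $C^2$. Its gradient and Hessian are bounded by a universal constant and vanish wherever $A_I$ does.

**Noise.** A sample $\xi=(i,s)$ is uniform on $\{1,\dots,n\}\times\{-1,1\}$. Define
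$$\psi_i(x)=\gamma\sum_{k=1}^mA_k(y)(\sin y_{ik}+\sin z_{ik}),\qquad \zeta_\xi(x)=s\,\psi_i(x)+\frac u2\Big(\mathbf 1[i=n]-\frac1n\Big).$$
Here $\gamma=c_1/(J+1)$. By Lemma 1(a,d), we can fix a universal $c_1\in(0,1]$ such that $\|\nabla\psi_i\|\le1/4$ and $\|\nabla^2\psi_i\|\le1/4$ everywhere.

**The PL instance.** Fix a universal $c_2\in(0,1]$ such that the Hessian of $(z,w)\mapsto c_2\chi(\|z\|-1)\sin w$ has norm at most one. Let
$$\beta=\frac{\gamma}{200\sqrt B},\qquad F(x)=\frac18\|z\|^2+\mu w^2-c_2\mu\beta^2\,\chi\Big(\frac{\|z\|}\beta-1\Big)\sin\frac w\beta .$$
The instance $\mathcal I_0$ has components $F+\zeta_\xi$. Its starting point has $w_0=c_2\beta/2$ and all other coordinates zero.

**The traps.** Put
$$\Lambda=K(1+80\log N),\qquad H=\sqrt{\frac{\Delta}{K(\Lambda+4)}},\qquad W=HK(\Lambda+4),\qquad \nu=N^{-7}.$$
Define $P$ by $P(0)=0$ and
$$P'(h)=\tfrac14\max\{0,\min\{h,H,W-h\}\}.$$
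Let $\phi_j(\tau)=\chi(\tau-j+1)-\chi(\tau-j)$. For $\mathcal A\subseteq\{0,\dots,Q\}$ and $\ell\in\{0,\dots,4Q-1\}$, set
$$D(x)=\chi\Big(3-\frac{\|z\|}\beta\Big)\sum_{j\in\mathcal A}\phi_j(2nu),\qquad \Theta(x)=\chi\big(8QD(x)-\ell\big),$$
$$f_{\mathcal A,\ell}(x)=F(x)-P(h)-\nu\,\Theta(x)\,\chi(h+\tfrac12).$$
The instance $\mathcal I_{\mathcal A,\ell}$ has components $f_{\mathcal A,\ell}+\zeta_\xi$ and the same starting point. Its last term gives $h$ a small push when $z$ is small at a time marked by $\mathcal A$.

**Lemma 2.** For $N$ above a universal constant, all these instances satisfy Assumption 1. Every component is $1$-smooth, and the gradient noise has norm at most one. The objective $F$ is convex and $\mu$-PL, with $F^\star=0$, $F\ge\mu w^2/2$ and $F(x_0)\le1/4$. Each $\mathcal I_{\mathcal A,\ell}$ has $\Delta_f\le\Delta$.

## 4 Lower Bound Analysis

We first study one run on $\mathcal I_0$ and then compare it with runs on the traps. All proofs are in Appendix A.

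### 4.1 One Run Analysis

Call a run on $\mathcal I_0$ *regular* if it makes at most $Q$ queries and the indices $i$ of its samples are distinct and different from $n$. Each condition fails with probability at most $1/8$: use Markov's inequality for the first, and a union bound over the first $Q$ samples for the second. So a run is regular with probability at least $3/4$.

**Theorem 3 (Accuracy is rare).** In every regular run of a scheduled method,
$$\#\big\{\lfloor\tau_t\rfloor:\ 0\le t\le T,\ \|z_t\|\le3\beta\big\}\ \le\ U:=\frac{60(J+1)Q}{\gamma\sqrt B}=O\Big(\frac{N\log^2N}{\sqrt B}\Big).$$

### 4.2 Complexity Analysis

**Theorem 4 (Trade-off).** There are universal constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $B,K,\Delta\in[1,N]$ and $\mu\in(0,1/16]$. Every scheduled method $\mathcal M$ with budget $N$ and slack $K$ satisfies
$$\mathrm{Err}_f(\mathcal M,\mu)\ge\frac{c\,\mu^3N^{-700K\mu}}{B\log^2N}\qquad\text{or}\qquad \mathrm{Err}_g(\mathcal M,\Delta)\ge\frac{c\,\Delta\sqrt B}{K^2N\log^3N}.$$

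The method may know $B$, $\mu$ and $\Delta$. For bounded slack and $\mu=1/\log N$, the two alternatives are $\tilde\Omega(1/B)$ and $\tilde\Omega(\Delta\sqrt B/N)$.

The matching method is Geom-SARAH with a constant batch size. We state it with an optional anchor, which is used in Section 4.3.

> **Algorithm 1.** Input: $N$, an integer $1\le b\le\sqrt{N/28}$, and $\tilde x_0=x_0$. Put $R=\lfloor N/(14b^2)\rfloor$.
>
> For $j=1,\dots,2R$:
>
> 1. Set $x=\tilde x_{j-1}$ and $v=\bar g(x)$, using a fresh batch of size $b^2$.
> 2. *Anchored version only, when $j>R$:* add $\hat G-\bar g(\tilde x_R)$ to $v$, using the same batch. Here $\hat G$ is an average of $\lfloor N/2\rfloor$ fresh gradients at $\tilde x_R$, computed once after epoch $R$.
> 3. Draw $N_j\in\{0,1,\dots\}$ geometric with mean $b$. Repeat $N_j$ times, each time with a fresh batch of size $b$: $\ x^+=x-v/2$, $\ v\leftarrow v+\bar g(x^+)-\bar g(x)$, $\ x\leftarrow x^+$.
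> 4. Set $\tilde x_j=x$.
>
> Output $\tilde x_j$, with $j$ uniform on $\{R+1,\dots,2R\}$.

**Theorem 5.** Both versions of Algorithm 1 are scheduled methods with budget $N$ and slack one. They satisfy
$$\mathrm{Err}_g(\mathcal M,\Delta)\le\frac{112\Delta b}N+\frac{10}{b^2},\qquad \mathrm{Err}_f(\mathcal M,\mu)\le\frac7{\mu^2b^2}.$$
On $\mu$-PL instances with $\Delta_f\le1$, they also satisfy $\mathbb E\|\nabla f(\hat x)\|^2\le19/(\mu^2b^2)$.

For the plain version, this is a routine consequence of the analysis in [11]. Combining it with Theorem 4 gives the frontier.

**Corollary 6 (Exact frontier).** Let $p\in[2,3]$ and $q>0$. Some family of scheduled methods with bounded slack achieves $(p,q)$ if and only if $1/p+2/q\le1$.

Thus the optimal nonconvex exponent $q=3$ forces $p\ge3$, as in Q-Geom-SARAH. The optimal PL exponent $p=2$ forces $q\ge4$, as in E-Geom-SARAH with $\delta\to0$.

**Corollary 7 (No adaptation to the initial gap).** Suppose that a family of scheduled methods with bounded slack has $\mathrm{Err}_g(\mathcal M_N,1)=\tilde O(N^{-2/3})$. Then, uniformly in $\Delta\in[1,N]$,
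$$\mathrm{Err}_g(\mathcal M_N,\Delta)=\tilde\Omega(\Delta N^{-2/3}).$$

In comparison, Theorem 5 with $b\asymp(N/\Delta)^{1/3}$ gives $O((\Delta/N)^{2/3})$.

### 4.3 Better rates when the minimizer is unique

If the minimizer is unique, the iterates cannot drift far, and one accurate gradient remains useful for the rest of the run. The anchor uses it as an extra level of nesting, in the spirit of SNVRG [21].

**Theorem 8 (Anchored method).** For large $N$, the anchored version with $b=\lceil N^{1/3}\rceil$ has $\mathrm{Err}_g(\mathcal M,1)=O(N^{-2/3})$. On every $\mu$-PL instance with $\Delta_f\le1$ and a unique minimizer,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac3N+\frac{840}{\mu^3N^{4/3}} .$$

**Remark 1.** One data-dependent comparison also escapes the frontier. Run Algorithm 1 with $b\asymp N^{1/3}$ and with $b\asymp N^{1/2}$, obtaining $x^1$ and $x^2$. Estimate both gradients from $N$ fresh samples, with errors $e_1,e_2$, and return the point with the smaller estimated norm, as in [10, 12]. Then
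$$\|\nabla f(\hat x)\|\le\min_i\|\nabla f(x^i)\|+\|e_1\|+\|e_2\|,\qquad \mathbb E\|e_i\|^2\le1/N .$$
By Theorem 5, this achieves $(2,3)$. By Corollary 6, no choice of control variates or batch sizes can replace that comparison.

## 5 Conclusion

The conjecture of [11] holds for scheduled methods, and the two versions of Geom-SARAH mark the ends of the optimal trade-off. Validating the output removes the gap, and so does uniqueness of the minimizer.

The lower bound does not cover heavy-ball momentum, queries away from the iterates, re-evaluation of old samples in later iterations, or unrestricted data-dependent step sizes. For a single fixed $\mu$, it determines the frontier only up to $O(K\mu)$ in the exponent.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

(a) If $A_I>0$, then $\rho_\alpha>3>\rho_{\alpha'}$. Since $\rho_k$ is nonincreasing in $k$, this holds for at most one interval of each of the $J+1$ lengths.

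(b) This follows from the last two factors of $A_I$.

(c) Choose a shortest interval $I$ with $\rho_\alpha\ge4$ and $\rho_{\alpha'}\le2$. One exists, because $(0,m]$ qualifies. The first two factors of $A_I$ equal one. Let $k=k(I)$. If $I$ has length one, then $\rho_{k-1}\ge4$ and $\rho_k\le2$. Otherwise neither half of $I$ qualifies, so $2<\rho_k<4$ and $\rho_{k-1}>2$. In both cases the last two factors also equal one.

(d) Each nonconstant factor is a fixed $C^2$ function of the norm of a coordinate projection, and is constant where that norm is at most one. Elsewhere, the gradient and Hessian of the norm are bounded by one. This gives the bounds. The vanishing holds because $\chi'=\chi''=0$ wherever $\chi=0$. ∎

### A.2 Proof of Lemma 2

We have $\mathbb E\zeta_\xi=0$, $\|\nabla\zeta_\xi\|\le3/4$ and $\|\nabla^2\zeta_\xi\|\le1/4$.

The last term of $F$ has Hessian norm at most $\mu$. Hence the Hessian of $F$ in $(z,w)$ has eigenvalues in $[\mu,5/16]$. Also, $F$ and $\nabla F$ vanish at $(z,w)=0$, and $F$ does not depend on the other variables. So $F$ is convex and $\mu$-PL, with $F^\star=0$ and $F\ge\mu w^2/2$. Moreover $F(x_0)=\mu w_0^2\le1/4$.

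Since $n+1/\beta=O(N^2)$, the first two derivatives of $D$ are $O(N^2)$ and $O(N^4)$. Those of $\Theta$ are therefore $O(N^3)$ and $O(N^6)$. The last term of $f_{\mathcal A,\ell}$ thus has Hessian norm $O(1/N)$, which is at most $1/8$ for large $N$. The function $P$ is $1/4$-smooth. Every component therefore has smoothness constant at most $\frac5{16}+\frac14+\frac18+\frac14<1$.

The function $f_{\mathcal A,\ell}$ is independent of $y$ and uniformly coercive in $(z,w)$. Its value is unchanged when $u$ and $h$ are projected onto suitable compact intervals. It therefore attains its minimum. Finally,
$$\Delta_f\le F(x_0)+HW/4+\nu\le\tfrac14+\tfrac\Delta4+\nu\le\Delta .\qquad∎$$

### A.3 Preparation for the Lower Bound

Because steps have length at most one, the following holds for every run:
$$0\le a\le\tau_T-2\quad\Longrightarrow\quad\sum_{r<T:\ a\le\tau_r<a+2}\eta_r\ge1.\tag{3}$$

Fix a regular run. Let $n_k$ be the number of samples evaluated at some iterate where $A_k>0$. By Lemma 1(a),
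$$\sum_kn_k\le S:=(J+1)Q .$$
For a set $G$ of columns, write $n_G=\sum_{k\in G}n_k$ and $A_G=\sum_{k\in G}A_k$. Let $y_{t,G}$ be the restriction of $y_t$ to these columns.

**Lemma 9.** In a regular run, for every $t\le T$, column $m$ of $y_t$ is zero, $h_t=0$, $2nu_t=\tau_t$ and $w_t\ge0$. Moreover, for every $G$,
$$\sqrt{n_G}\,\|y_{t,G}\|\ge\gamma\sum_{r<t}\eta_rA_G(y_r),\tag{4}$$
$$\sqrt{n_G}\,\|z_t\|\ge\gamma\sum_{r<t}\eta_rA_G(y_r)\,e^{-(\tau_t-\tau_r)},\tag{5}$$
$$\frac{w_t}{w_0}\ge e^{-4\mu\tau_t}+\mu\sum_{r<t:\ \|z_r\|\ge2\beta}\eta_r\,e^{-4\mu(\tau_t-\tau_r)}.\tag{6}$$

*Proof.* Differentiation gives $\nabla_zF(x)=\lambda(x)z$, where $|\lambda(x)-1/4|\le2\mu\le1/8$.

We claim that a sample $(i,s)$ evaluated at $x_r$ returns
$$\nabla F(x_r)-\frac{e^u}{2n}+s\gamma\sum_kA_k(y_r)\big(e^y_{ik}+e^z_{ik}\big),\tag{7}$$
where the $e$'s are coordinate vectors. Suppose this holds for all answers obtained before iteration $t$. Each $v_r$ is a linear combination of answers, and $\nabla_zF$ is a multiple of $z$. So $y_r,z_r$, for $r\le t$, have nonzero rows only at indices drawn before iteration $t$. A sample drawn in iteration $t$ has a new index $i\ne n$, and row $i$ vanishes wherever it is evaluated. The terms of $\nabla\psi_i$ containing $\nabla A_k$ are then multiplied by $\sin0$. This proves (7).

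By (7) and Lemma 1(b), induction shows that the columns $k>t$ of $y_t$ vanish. Since $T\le Q<m$, column $m$ is always zero. Formula (7) also shows that column $k$ of $y_t$, and of $z_t$, has at most $n_k$ nonzero entries.

Let $s_i$ be the sign with which index $i$ is drawn during the run, with $s_i=0$ if it is never drawn. Define the linear functionals
$$Y_k(x)=-\sum_is_iy_{ik},\qquad Z_k(x)=-\sum_is_iz_{ik}.$$
By (7), each of $Y_k,Z_k,w,u,h$ takes the same value on all answers at a given iterate. These functionals therefore vanish on $\mathcal C_t$. Whatever $v_t$ the method chooses, we get $h_{t+1}=h_t$, $u_{t+1}=u_t+\eta_t/(2n)$, and
$$Y_k(x_{t+1})=Y_k(x_t)+\gamma\eta_tA_k(y_t),$$
$$Z_k(x_{t+1})=\big(1-\eta_t\lambda(x_t)\big)Z_k(x_t)+\gamma\eta_tA_k(y_t).$$
Unroll these recursions, use $1-\eta_t\lambda(x_t)\ge e^{-\eta_t}$, and sum over $k\in G$. Cauchy–Schwarz on the at most $n_G$ nonzero entries gives (4) and (5).

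For the coordinate $w$, the same argument gives
$$w_{t+1}=(1-2\mu\eta_t)w_t+2\mu\eta_tw_0\,\chi\big(\|z_t\|/\beta-1\big)\cos(w_t/\beta).$$
Since $w_0\le\beta/2$, induction yields $0\le w_t\le w_0$ and $\cos(w_t/\beta)\ge1/2$. Unrolling with $1-2\mu\eta_t\ge e^{-4\mu\eta_t}$ gives (6). ∎

The next lemma shows that an accurate output requires an accurate iterate a definite time earlier. Put
$$\theta=\frac{\mu^3w_0^2}{32}\,e^{-8\mu(\Lambda+2)} .$$

**Lemma 10.** If a regular run has $F(\hat x)<4\theta$, then there are $r^\circ<t^\circ\le T$ such that
$$\sum_{t\le t^\circ}\omega_t\ge\tfrac14,\qquad\sum_{t\ge t^\circ}\omega_t\ge\tfrac14,\qquad\|z_{r^\circ}\|<2\beta,\qquad\Lambda<\tau_{t^\circ}-\tau_{r^\circ}\le\Lambda+2 .$$

*Proof.* The indices that violate one of the first two conditions have total weight at most $1/2$. Since all $w_t\ge0$, some index $t^\circ$ satisfies both conditions and has $w_{t^\circ}\le2\hat w$. From $\mu\hat w^2/2\le F(\hat x)<4\theta$, we obtain
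$$w_{t^\circ}/w_0<\mu\,e^{-4\mu(\Lambda+2)}.\tag{8}$$
The first term in (6) then gives $\tau_{t^\circ}>\Lambda+2$. By (3), the steps $r$ with $\Lambda<\tau_{t^\circ}-\tau_r\le\Lambda+2$ have total length at least one. If all of them had $\|z_r\|\ge2\beta$, the second term in (6) would contradict (8). ∎

### A.4 Proof of Theorem 3

**Grouping the columns.** Partition $\{1,\dots,m\}$ into as few intervals as possible, each of which is a singleton or satisfies $n_G\le B$. Call these intervals *groups*, and let $\Gamma$ be their number. By minimality, adjacent groups satisfy $n_G+n_{G'}>B$. Since $B\le S$,
$$\Gamma\le\frac{2S}B+1\le\frac{3S}B,\qquad\sum_G\sqrt{n_G}\le\sqrt{\Gamma S}\le\frac{2S}{\sqrt B}.$$
For each step $r<T$, use Lemma 1(c) to choose $k_r$ with $A_{k_r}(y_r)\ge1$, and let $G_r$ be its group. Some sample is evaluated at $x_r$, so $n_{G_r}\ge1$.

**Early and late steps.** Call step $r$ *late* if
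$$\gamma\sum_{r'<r:\ G_{r'}=G_r}\eta_{r'}>5\sqrt{n_{G_r}},$$
and *early* otherwise. The early steps have total length at most
$$\sum_G\Big(\frac{5\sqrt{n_G}}\gamma+1\Big)\le\frac{13S}{\gamma\sqrt B}.\tag{9}$$

Suppose that $r$ is late and $r\le t<T$. By (4), $\|y_{t,G_r}\|>5$, so $\rho_k(y_t)>5$ for all $k\le\min G_r$. Lemma 1(b) gives $k_t>\min G_r$. Taking $t=r$ shows that $G_r$ is not a singleton, and hence $n_{G_r}\le B$. Taking $t>r$ shows that the groups of successive late steps never move to the left. Along the sequence of late steps, the group therefore changes fewer than $\Gamma$ times.

**Counting.** For an integer $j\ge2$, let *window $j$* consist of the steps with $j-2\le\tau_r<j$. Each step belongs to at most two windows. Call $j\ge0$ *exceptional* if one of the following holds:

- $j<2$;
- the early steps in window $j$ have total length greater than $1/2$;
- window $j$ contains late steps from two different groups.

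In the third case, the window contains two successive late steps between which the group changes. By (9), the number of exceptional integers is at most
$$2+\frac{52S}{\gamma\sqrt B}+2\Gamma\le\frac{60S}{\gamma\sqrt B}=U .$$

Now suppose that $j=\lfloor\tau_t\rfloor$ is not exceptional. By (3), window $j$ contains late steps of total length at least $1/2$. They belong to one group $G$, which has $n_G\le B$. Each of them precedes $t$ and satisfies $\tau_t-\tau_r<3$. By (5),
$$\|z_t\|\ge\frac{\gamma}{2e^3\sqrt B}>3\beta .$$
So $\|z_t\|\le3\beta$ is possible only if $\lfloor\tau_t\rfloor$ is exceptional. ∎

### A.5 Complexity Analysis: Proof of Theorem 4

For large $N$ we have $8(\Lambda+2)\le700K\log N$ and $w_0^2=\Omega(1/(B\log^2N))$. So, for small enough $c$, the first threshold in the theorem is at most $\theta$. Assume that the first alternative fails. Then $\mathbb EF(\hat x)\le\theta$ on $\mathcal I_0$. By Markov's inequality, with probability at least $1/2$ the run on $\mathcal I_0$ is regular and has $F(\hat x)<4\theta$. Call this event $\mathcal E$.

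Choose a trap independently of this run. Include each $j\in\{0,\dots,Q\}$ in $\mathcal A$ independently with probability $1/(4U)$, and choose $\ell$ uniformly and independently. Run the method on $\mathcal I_{\mathcal A,\ell}$ with the same schedule, internal randomness and sample stream. Primed quantities refer to this second run.

**The trap opens at the right time.** Condition on a run in $\mathcal E$, and take $r^\circ,t^\circ$ from Lemma 10. The functions $\phi_0,\dots,\phi_Q$ are nonnegative and sum to one on $[0,Q]$. Each $\phi_j$ vanishes outside $(j-1,j+1)$. Hence there is $j^\circ$ with $\phi_{j^\circ}(\tau_{r^\circ})\ge1/2$.

Call $j$ *relevant* if $|\tau_t-j|<1$ for some $t$ with $\|z_t\|\le3\beta$. By Theorem 3, at most $2U$ integers are relevant, and $j^\circ$ is one of them. With probability at least
$$\frac1{4U}\Big(1-\frac{2U}{4U}\Big)=\frac1{8U},$$
the set $\mathcal A$ contains $j^\circ$ and no other relevant integer.

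Given $\mathcal A$, for each $t<T$ at most one value of $\ell$ makes $0<\Theta(x_t)<1$. Since $T\le Q$, with conditional probability at least $3/4$ we have $\Theta(x_t)\in\{0,1\}$ for all $t<T$.

These two events and $\mathcal E$ hold together with probability at least $3/(64U)$. Assume from now on that they do.

Since $2nu_t=\tau_t$, we have $D(x_{r^\circ})\ge1/2$, and so $\Theta(x_{r^\circ})=1$. Let $t^*\le r^\circ$ be the first index with $\Theta(x_{t^*})>0$. Then $\Theta(x_{t^*})=1$. Also $D(x_{t^*})>0$, which forces $|\tau_{t^*}-j^\circ|<1$. Therefore
$$\Lambda<\tau_{t^\circ}-\tau_{t^*}<\Lambda+4.\tag{10}$$

For $t<t^*$ we have $h_t=0$ and $\Theta(x_t)=0$. Since $\Theta\ge0$, also $\nabla\Theta(x_t)=0$. Together with $P(0)=P'(0)=0$, this shows that the components of the two instances have equal values and gradients at these iterates. By induction, $x'_t=x_t$ for all $t\le t^*$.

**The output lies on the slope.** The noise does not depend on $h$, so every control variate has zero $h$-coordinate. Throughout the second run,
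$$h'_{t+1}=h'_t+\eta'_t\Big(P'(h'_t)+\nu\,\Theta(x'_t)\,\chi'(h'_t+\tfrac12)\Big).\tag{11}$$
Thus $h'_t$ is nondecreasing, $h'_{t^*}=0$, and $h'_{t^*+1}\ge N^{-2}\nu=N^{-9}$.

The two runs share a schedule, so $\eta_t/K\le\eta'_t\le K\eta_t$. By (10),
$$1+80\log N\le\sum_{t=t^*}^{t^\circ-1}\eta'_t\le K(\Lambda+4).$$
For large $N$ we have $N^{-2}\le H\le N$, $W\ge8H$ and $2\nu Q\le H$. We draw three conclusions.

- As long as $h'_t\le H$, (11) gives $h'_{t+1}\ge(1+\eta'_t/4)h'_t\ge e^{\eta'_t/8}h'_t$. Hence $h'_{t^\circ}\ge\min\{H,N^{-9}N^{10}\}=H$.
- The bracket in (11) is at most $H/4+2\nu\le H/2$. Hence $h'_{t^\circ}\le W/2$.
- For $0\le\eta\le1$ we have $h+\eta P'(h)\le\max\{h,W\}$. Hence $h'_t\le W+2\nu Q\le W+H$ for all $t\le T$.

At least a quarter of the output weight lies on $t\ge t^\circ$, and at least a quarter on $t\le t^\circ$. By monotonicity,
$$\frac H4\le\hat h'\le\frac14\cdot\frac W2+\frac34(W+H)\le W-\frac H4 .$$
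Both terms of $\partial_hf_{\mathcal A,\ell}$ are nonpositive, so
$$\|\nabla f_{\mathcal A,\ell}(\hat x')\|\ge P'(\hat h')\ge H/16 .$$

**Summary.** Averaging over the finitely many traps, some fixed $(\mathcal A,\ell)$ satisfies
$$\mathbb E\|\nabla f_{\mathcal A,\ell}(\hat x')\|^2\ge\frac3{64U}\cdot\frac{H^2}{256}\ge\frac{c\,\Delta\sqrt B}{K^2N\log^3N}.$$
By Lemma 2, this is the second alternative. ∎

### A.6 Complexity Analysis: Proofs of Theorems 5 and 8

Let $\delta_j=\mathbb Ef(\tilde x_j)-f^\star$. Let $E_j=\mathbb E\|v-\nabla f(\tilde x_{j-1})\|^2$, where $v$ is the estimator at the start of line 3 in epoch $j$. The next lemma is the one-epoch bound of [11], based on the geometrization of [14]. We include a proof because the anchored initial estimator is conditionally biased.

**Lemma 11.** $\displaystyle\ \mathbb E\|\nabla f(\tilde x_j)\|^2\le\frac4b(\delta_{j-1}-\delta_j)+E_j$.

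*Proof.* Continue the inner loop indefinitely, with iterates $x_k$, estimators $v_k$ and errors $e_k=v_k-\nabla f(x_k)$. This sequence is independent of $N_j$. Smoothness and the freshness of each batch give
$$f(x_{k+1})\le f(x_k)-\tfrac14\|\nabla f(x_k)\|^2+\tfrac14\|e_k\|^2-\tfrac18\|v_k\|^2,$$
$$\mathbb E\|e_{k+1}\|^2\le\mathbb E\|e_k\|^2+\tfrac1b\min\big\{4,\tfrac14\mathbb E\|v_k\|^2\big\}.$$
Hence $V_k=\mathbb E\big[f(x_k)-f^\star+\frac b4\|e_k\|^2\big]$ satisfies
$$\tfrac14\mathbb E\|\nabla f(x_k)\|^2\le V_k-V_{k+1}+\tfrac14\mathbb E\|e_k\|^2.\tag{12}$$
These inequalities show that all terms in (12) grow at most polynomially in $k$. We may therefore sum (12) with weights $\pi_k=\Pr(N_j=k)=b^k/(b+1)^{k+1}$. Since
$$\sum_k\pi_k(V_k-V_{k+1})=\frac1b\Big(V_0-\sum_k\pi_kV_k\Big),$$
the terms containing $\sum_k\pi_k\mathbb E\|e_k\|^2$ cancel, and the claim follows. ∎

*Proof of Theorem 5.* Draw the epoch lengths and the output index in advance, and omit any queries made after the last step. The anchor correction is a difference of averages of answers at $\tilde x_R$. Both versions therefore fit Definition 1. Their expected cost is at most $7Rb^2+N/2\le N$. Also $R\ge2$ and $4/(bR)\le112b/N$.

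In a plain epoch, $E_j\le1/b^2$. In an anchored epoch, the error of the fresh batch is conditionally centered, and so is orthogonal in expectation to the error of $\hat G$. Thus
$$E_j\le\frac3N+\frac1{b^2}\,\mathbb E\min\big\{4,\|\tilde x_{j-1}-\tilde x_R\|^2\big\}\le\frac5{b^2}.\tag{13}$$
Averaging Lemma 11 over the last $R$ epochs gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\delta_R}{bR}+\max_{j>R}E_j.\tag{14}$$
Lemma 11 also gives $\delta_R\le\Delta_f+5R/(4b)$. Substituting this in (14) proves the bound on $\mathrm{Err}_g$.

Under the PL condition, Lemma 11 gives $(1+\mu b/2)\delta_j\le\delta_{j-1}+5/(4b)$. If $\Delta_f\le1$, then for all $j\ge R\ge2$,
$$\delta_j\le(1+\mu b/2)^{-j}+\frac5{2\mu b^2}\le\frac7{\mu^2b^2}.\tag{15}$$
This bounds $\mathrm{Err}_f$. Substituting (15) in (14) gives the last claim. ∎

*Proof of Theorem 8.* The nonconvex bound follows from Theorem 5. For the second bound we use quadratic growth [13, Theorem 2 and its proof]: a $\mu$-PL function with Lipschitz gradient and nonempty solution set $X^\star$ satisfies $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x,X^\star)^2$.

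When $X^\star$ is a single point, (15) gives, for $j>R$,
$$\mathbb E\|\tilde x_{j-1}-\tilde x_R\|^2\le\frac4\mu(\delta_{j-1}+\delta_R)\le\frac{56}{\mu^3b^2}.$$
By (13) and (14),
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{784}{\mu^2bN}+\frac3N+\frac{56}{\mu^3b^4}.$$
Since $b\ge N^{1/3}$ and $\mu\le1$, the claim follows. ∎

### A.7 Proofs of Corollaries 6 and 7

*Proof of Corollary 6.* Suppose that a family with slack at most $K$ achieves $(p,q)$. Fix $\delta\in(0,1/2)$, and apply Theorem 4 with
$$\Delta=1,\qquad\mu=\frac\delta{1400K},\qquad B=N^{2/p-\delta}.$$
The first threshold is $N^{-2/p+\delta/2-o(1)}$, so the first alternative fails for large $N$. The second gives $-2/q\ge1/p-\delta/2-1$. Letting $\delta\to0$ yields $1/p+2/q\le1$.

Conversely, take $b=\lfloor N^{1/p}/6\rfloor$ in Theorem 5. Then $\mathrm{Err}_f=O(\mu^{-2}N^{-2/p})$. Since $p\le3$,
$$\mathrm{Err}_g(\mathcal M_N,1)=O(N^{1/p-1}+N^{-2/p})=O(N^{1/p-1}).$$
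This is $O(N^{-2/q})$ whenever $1/p+2/q\le1$. ∎

*Proof of Corollary 7.* Take $\mu=1/\log N$, so that $N^{-700K\mu}=e^{-700K}$. The PL inequality gives
$$\mathrm{Err}_f(\mathcal M_N,\mu)\le\frac{\mathrm{Err}_g(\mathcal M_N,1)}{2\mu}=\tilde O(N^{-2/3}).$$
Let $B=N^{2/3}/\log^aN$. For a sufficiently large constant $a$ and all large $N$, the first alternative of Theorem 4 fails. The second is the claimed bound, and it holds for every $\Delta\in[1,N]$. ∎
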